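# Asymptotic convergence rates of Dropconnect on shallow linear neural networks with correlated inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On whitened data, *Dropout* and *Dropconnect* induce the same family of objective functions for shallow linear neural networks, and Senen-Cerda and Sanders proved that gradient flow converges exponentially near generic minimizers. We determine what happens on general data. A trajectory of *Dropconnect* that tends to a minimizer converges either exponentially or like $t^{-\beta}$, where $\beta=1/2$ or $\beta$ is a rational number in $(0,1/4]$. Every such $\beta$ occurs, from an open set of initial weights, for every dropout probability and for data arbitrarily close to white. The cause is a universality theorem: every nonempty real projective variety appears as the set of optimal predictors. It follows that minimizing the objective of *Dropconnect* is complete for the existential theory of the reals, whereas that of *Dropout* is minimized by a singular value decomposition. Finally, we identify exactly the architectures for which gradient flow almost surely finds a global minimizer on all data.

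## 1 Introduction

*Dropout* [11] and *Dropconnect* [25] regularize a neural network (NN) by training a random subnetwork in each iteration. The first retains each node with probability $p$, and the second each edge. Both perform stochastic gradient descent on an averaged objective function, whose gradient flow describes them when the step sizes diminish [22].

For linear NNs with one hidden layer and whitened inputs, this objective is well understood. Its minimizers are obtained by thresholding a singular value decomposition (SVD) [4, 17], and the two algorithms lead to the same type of regularizer [19, 23]. Senen-Cerda and Sanders [23] proved, under mild assumptions, that gradient flow converges exponentially near a generic minimizer. They also bounded the rate in terms of the data, the width and $p$.

These results fit the usual picture of shallow linear NNs. Without regularization there are no spurious local minima [2], and global exponential rates are available [26]. Weight decay on white data creates no spurious minima either [5]. Such minima do appear for other losses and regularized models [15, 16, 24], and weighted low-rank approximation is NP-hard [10]. Training is complete for the existential theory of the reals, $\exists\mathbb R$, for linear NNs with specially designed sparse architectures [1] and for fully connected ReLU NNs [3]. Recent work on dropout dynamics treats the limit of infinite width [6].

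The question behind [23] is how the convergence of the two algorithms depends on the data and the architecture. We take it up without assuming white data. For *Dropout* that assumption loses no generality, up to a linear change of variables. For *Dropconnect* it turns out to be decisive.

### 1.1 Summary of results

Consider *Dropconnect* on a fully connected linear NN with $h$ inputs, $f$ hidden nodes and $e$ outputs, and fix any $p\in(0,1)$.

Theorem 1 lists all asymptotic convergence rates of the gradient flow towards a minimizer. Apart from exponential convergence, they are exactly
$$t^{-\beta}\quad\text{with}\quad \beta\in\mathcal B\triangleq\{\tfrac12\}\cup\bigl(\mathbb Q\cap(0,\tfrac14]\bigr).$$
Each occurs on almost white data for which the minimizers form a smooth manifold, and it occurs near *every* minimizer. The learned linear map converges as slowly as the weights do. The exponent can be exponentially small in $f$.

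Theorem 2 explains this. Any system of homogeneous quadratic equations can be encoded in almost white data, in such a way that the excess objective is comparable to the squared residual of the system. Corollary 1 concludes that training is $\exists\mathbb R$-complete.

Theorem 3 settles global convergence. Almost every trajectory reaches a global minimizer on all data if and only if $f=1$ or $f\ge\min(e,h)$.

**Outline of the paper.** Section 2 introduces the objective functions, and Section 3 states and discusses the results. Section 4 proves Theorems 1 and 2 from a sequence of propositions, and Section 5 concludes. The appendices contain all remaining proofs.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the data and, in statements about $t\to\infty$, on the trajectory. Points of the real projective space $\mathbb P^{n-1}$ are represented by unit vectors.

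### 2.1 Shallow neural networks and data whitening

The weights are $W=(W_2,W_1)\in\mathbb R^{e\times f}\times\mathbb R^{f\times h}$. Let $u_i$ be the $i$th column of $W_2$ and $w_i^T$ the $i$th row of $W_1$. We call $A=W_2W_1$ the *predictor*.

The columns of $\mathcal X$ and $\mathcal Y$ are the inputs and outputs, and $\Sigma=\mathcal X\mathcal X^T$. For $\delta\in(0,1)$, the data are *$\delta$-white* if $\|\Sigma-I\|_2\le\delta$.

### 2.2 *Dropout* and *Dropconnect* on general data

Let $F_1,F_2$ have independent Bernoulli$(p)$ entries. With the weights scaled as in [23], the objective of *Dropconnect* is
$$\mathcal I(W)=\mathbb E\,\bigl\|\mathcal Y-p^{-2}(W_2\odot F_2)(W_1\odot F_1)\mathcal X\bigr\|^2 .$$
For *Dropout*, each hidden node is instead multiplied by an independent Bernoulli$(p)$ variable divided by $p$. Set $\lambda_1=(1-p)/p$, $\lambda_2=(1-p)/p^2$ and $\lambda=\lambda_1+\lambda_2$.

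**Lemma 1.** *For both algorithms,*
$$\mathcal I(W)=\|\mathcal Y-W_2W_1\mathcal X\|^2+\sum_{i=1}^f|u_i|^2\,w_i^TQw_i. \tag{1}$$
*Here $Q=\lambda_1\Sigma$ for Dropout, and $Q=\lambda_1\Sigma+\lambda_2\operatorname{Diag}(\Sigma)$ for Dropconnect.*

If *Dropout* also drops input nodes, then Lemma 1 applies after appending the columns of $(\lambda_1\operatorname{Diag}\Sigma)^{1/2}$ to $\mathcal X$, with zero outputs. We study the gradient flow
$$\dot W=-\nabla\mathcal I(W). \tag{2}$$

### 2.3 Characterization of the set of global minimizers

Let $M$ be the set of global minimizers of $\mathcal I$, and let $\mathcal A^*$ be the set of their predictors. Define
$$\mathcal L(A)=\|\mathcal Y-A\mathcal X\|^2+\tfrac1f\|AQ^{1/2}\|_*^2 .$$
The first part of the next lemma is the equalization principle of [17]. Lemmas 1 and 2 are proved in Appendix A.

**Lemma 2.** *Let $\Sigma$ be nonsingular and $p\in(0,1)$.*

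*(a) If $\operatorname{rk}A\le f$, then $\min\{\mathcal I(W):W_2W_1=A\}=\mathcal L(A)$. Hence $\mathcal A^*$ is the nonempty set of minimizers of $\mathcal L$ over the matrices of rank at most $f$.*

*(b) Every solution of (2) exists for all $t\ge0$ and converges to a critical point $W_\infty$.*

## 3 Results

### 3.1 Assumptions

We assume throughout that $\Sigma$ is nonsingular and that $p\in(0,1)$. Unless stated otherwise, $\mathcal I$ is the objective of *Dropconnect*.

### 3.2 Convergence rates of gradient flow on *Dropconnect*'s risk function

**Theorem 1.**

*(a) For any architecture and data, suppose that a solution of (2) converges to a local minimizer $W_\infty$. Then either it converges exponentially, or $\|W(t)-W_\infty\|\asymp t^{-\beta}$ for some $\beta\in\mathcal B$.*

*(b) For every $\beta\in\mathcal B$ and $\delta\in(0,1)$, there are an architecture and $\delta$-white data with the following properties. The optimal predictor $A^*$ is unique, and $M$ is an analytic manifold. Every neighborhood of every point of $M$ contains a nonempty open set of initial weights for which $W_\infty\in M$ and*
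$$\|W(t)-W_\infty\|\asymp d(W(t),M)\asymp\|A(t)-A^*\|\asymp t^{-\beta},\qquad \mathcal I(W(t))-\min\mathcal I\asymp t^{-1-2\beta}.$$

*(c) For $\beta=1/(2^{k+1}-2)$ with $k\ge1$, one can take $f=2k+1$, $e=(k+1)(k+2)$ and $h=2e$ in (b).*

Parts (b) and (c) rest on the following universality theorem.

**Theorem 2.** *Let $q=(q_1,\dots,q_k)$ be quadratic forms on $\mathbb R^n$, with $n\ge2$ and $k\ge1$, and let $\delta\in(0,1)$. Set $f=n+k$, $e=(k+2)n$ and $h=2e$. There exist $\delta$-white data, a number $\tau\le\min\mathcal I$, and an analytic embedding $\Phi$ of $\mathbb P^{n-1}$ into the matrices of rank $f$, such that:*

*(i) $\mathcal L(\Phi(x))-\tau\lesssim|q(x)|^2$ for all $x\in\mathbb P^{n-1}$;*

*(ii) if $\operatorname{rk}A\le f$ and $\mathcal L(A)-\tau=\epsilon^2$ with $0\le\epsilon\le1$, then $\|A-\Phi(x)\|+|q(x)|\lesssim\epsilon$ for some $x\in\mathbb P^{n-1}$.*

*In particular, $\min\mathcal I=\tau$ if and only if $Z=\{x\in\mathbb P^{n-1}:q(x)=0\}$ is nonempty, and then $\mathcal A^*=\Phi(Z)$. If $p$, $\delta$ and $q$ are rational, then the data and $\tau$ are rational and computable in polynomial time.*

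By the Veronese embedding, every real projective variety is isomorphic to such a set $Z$.

Recall that $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of integer polynomial equations. It contains NP.

**Corollary 1.** *Fix rational $p,\delta\in(0,1)$. Given a width $f$ in unary, rational $\delta$-white data and $\tau\in\mathbb Q$, it is $\exists\mathbb R$-complete to decide whether $\min\mathcal I\le\tau$.*

The last two results say when the problem is well behaved. They are proved in Appendix D.

**Theorem 3.**

*(a) If $f=1$ or $f\ge\min(e,h)$, then for all data, $W_\infty\in M$ for Lebesgue almost every $W(0)$.*

*(b) Let $2\le f<\min(e,h)$. For every $\delta$, there are $\delta$-white data for which $\mathcal I$ has a local minimizer outside $M$. Moreover, for every absolutely continuous law of $W(0)$ and every $\epsilon>0$, there are data for which $\Pr[W_\infty\in M]<\epsilon$.*

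**Proposition 1.** *Consider Dropout on any data, or Dropconnect with $\Sigma=I$, or Dropconnect with $f=1$ or $f\ge\min(e,h)$. If $W_\infty\in M$, then $d(A(t),\mathcal A^*)=o(t^{-1/2})$.*

### 3.3 Discussion

Theorem 1 shows that the local exponential convergence of [23] cannot be extended to all $\delta$-white data, for any $\delta>0$. Restricting attention to generic minimizers does not help. With eleven hidden nodes, for example, the predictor can converge like $t^{-1/62}$. The objective gives little warning of this, because its excess still decays faster than $1/t$.

By Proposition 1, none of the predictor rates in Theorem 1(b) is possible for *Dropout*. Within this model, they require dropped edges, data that are not white, and a bottleneck together. One can of course whiten the inputs before applying *Dropconnect*, but by (1) this changes the objective.

Part (a) of Theorem 1 holds for every analytic objective. The rationality of the exponent comes from [12], and we add an elementary argument for the gaps in $\mathcal B$. Part (b) therefore says that *Dropconnect* displays every power law that any analytic gradient flow can display at a minimizer.

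The data in Theorems 1(b) and 2 are constructed, and we do not claim that they are typical. As in [23], the dynamical statements concern the gradient flow and not the stochastic iterates.

## 4 Proofs

On white data, the regularizer and the loss measure the rows of $W_1$ in the same Euclidean norm. On correlated data the two norms differ by a matrix $N$. For suitable outputs, minimizing $\mathcal I$ then amounts to finding $f$ mutually orthogonal eigenvectors of $N$ whose eigenvalues have mean one. Since $N$ need not be symmetric, orthogonality imposes equations, and we are free to design them.

### 4.1 Overview

- *Steps 1, 2.* We realize any $N$ near the identity with almost white data, and reduce the objective to a problem about orthogonal projectors.
- *Step 3.* We encode quadratic equations in the eigenspaces of $N$. This proves Theorem 2 and Corollary 1.
- *Step 4.* We choose equations with a prescribed order of vanishing, and separate the predictor from its factorization.
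- *Steps 5, 6.* We convert orders of vanishing into convergence rates. This proves Theorem 1.

### 4.2 Key steps

Propositions 2–6 are proved in Appendix B, and Propositions 7 and 8 in Appendix C.

***Step 1.*** For $N\in\mathbb R^{e\times e}$ and $U,V\in\mathbb R^{e\times f}$ with columns $u_i,v_i$, let
$$\mathcal I_N(U,V)=\|I+\lambda N-UV^T\|^2+\lambda\sum_i|u_i|^2|Nv_i|^2 .$$

**Proposition 2.** *Let $\|N-I\|_2\le\delta/50$. There are $\delta$-white data with $h=2e$, a linear bijection $w\mapsto(v,\tilde v)\in\mathbb R^e\times\mathbb R^e$, and matrices $R,\tilde Q$ with $RR^T\succ0$ and $\tilde Q\succ0$, such that for $U=W_2$,*
$$\mathcal I(W)=\mathcal I_N(U,V)+\|U\tilde V^TR\|^2+\sum_i|u_i|^2\,\tilde v_i^T\tilde Q\tilde v_i. \tag{3}$$
*For rational $N,p,\delta$, the data are rational and computable in polynomial time.*

***Step 2.*** Let $f\le e$ and $\tau=\|I+\lambda N\|^2-(1+\lambda)f$. For an orthogonal projector $P$ of rank $f$, define
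$$\mathcal D(P)=\|NP-PN^T\|+|\operatorname{Tr}(NP)-f| .$$

**Proposition 3.** *Let $\|N-I\|_2\le1/2$. Then $\mathcal I_N\ge\tau$, and:*

*(i) every orthogonal projector $P$ of rank $f$ has a factorization $P=UV^T$ with $\mathcal I_N(U,V)-\tau\lesssim\mathcal D(P)^2$;*

*(ii) if $\mathcal I_N(U,V)-\tau\le\epsilon^2$ with $0\le\epsilon\le1$, then $\|UV^T-P\|+\mathcal D(P)\lesssim\epsilon$ for some such $P$.*

***Step 3.*** We now express equations through incidences between subspaces. This is in the spirit of Mnëv's universality theorem [18] and of Reineke's realization of projective varieties as quiver Grassmannians [20].

**Definition 1.** A matrix of rank $f$ is *nonresonant* if no nonempty proper subfamily of its $f$ nonzero singular values has the same mean as the whole family.

**Proposition 4.** *Let $q,\delta,e,f$ be as in Theorem 2. There are $N$ with $\|N-I\|_2\le\delta/50$, and an analytic embedding $x\mapsto P(x)$ of $\mathbb P^{n-1}$ into the orthogonal projectors of rank $f$, such that:*

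*(i) $\mathcal D(P(x))\lesssim|q(x)|$;*

*(ii) for every orthogonal projector $P$ of rank $f$, there is an $x$ with $\|P-P(x)\|+|q(x)|\lesssim\mathcal D(P)$;*

*(iii) if $q(x)=0$, then $NP(x)$ is nonresonant.*

*For rational $q,\delta$, the matrix $N$ is rational and computable in polynomial time.*

*Proof of Theorem 2.* Apply Proposition 2 to this $N$. The predictor $A$ corresponds to the pair $(UV^T,U\tilde V^T)$ under a linear bijection. Let $\Phi(x)$ correspond to $(P(x),0)$.

By (3) and Proposition 3, $\mathcal I\ge\tau$. Taking $\tilde V=0$ and using Propositions 3(i) and 4(i) gives (i).

For (ii), use Lemma 2 to choose $W$ with predictor $A$ and $\mathcal I(W)=\tau+\epsilon^2$. By (3), $\|U\tilde V^T\|\lesssim\epsilon$ and $\mathcal I_N-\tau\le\epsilon^2$. Now apply Propositions 3(ii) and 4(ii). ∎

*Proof of Corollary 1.* The problem lies in $\exists\mathbb R$ because $\mathcal I$ is an explicit polynomial that attains its minimum.

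It is $\exists\mathbb R$-hard to decide whether finitely many integer polynomials of degree at most two have a common zero $y$ in the unit ball [21, Lemma 3.9]. Homogenize them to degree two with a variable $x_0$, and add the form $x_0^2-|y|^2-s^2$ with a further variable $s$. The resulting forms have a common projective zero exactly when the original system has a zero in the ball. Apply Theorem 2. ∎

***Step 4.*** We say that $q$ has *order* $\theta$ if it has exactly one zero $x^*\in\mathbb P^{n-1}$ and
$$0<\liminf_{x\to x^*}\frac{|q(x)|}{d(x,x^*)^\theta}<\infty .$$

**Proposition 5.** *For every rational $\theta\ge3$, there is a system of quadratic forms of order $\theta$. For every $k\ge1$, there is a system of $k$ forms in $k+1$ variables of order $2^k$.*

The next proposition shows that the choice of factorization adds no degeneracy.

**Proposition 6.** *Let $W^*\in M$ have predictor $A^*$, and suppose that $A^*Q^{1/2}$ has rank $f$ and is nonresonant. Near $W^*$ there is an analytic vector-valued map $y$, with $y(W^*)=0$, such that*
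$$\mathcal I(W)=\mathcal L(A)+|y(W)|^2 .$$
*Moreover, $W\mapsto(A,y)$ is a submersion, where $A$ ranges over the manifold of matrices of rank $f$. On this manifold $\mathcal L$ is analytic.*

***Step 5.*** For a nonconstant solution of (2), let
$$r(t)=\|W(t)-W_\infty\|,\qquad E(t)=\mathcal I(W(t))-\mathcal I(W_\infty).$$

**Proposition 7.** *Suppose that $E\asymp r^l$ for a rational $l$. Then $l\ge2$. If $l=2$, the convergence is exponential. If $l>2$, then $r\asymp t^{-1/(l-2)}$. If $W_\infty$ is a local minimizer, then $l\in\{2,4\}$ or $l\ge6$.*

We also need to know that the flattest valley at a minimizer captures an open set of trajectories. The proof adapts the control function technique of Kurdyka, Mostowski and Parusiński [12].

**Proposition 8.** *Suppose that $\mathcal I(W)=\min\mathcal I+\varphi(z(W))$ near $W^*$, where $z$ is an analytic submersion with $z(W^*)=0$ and $\varphi$ is analytic. Suppose that*
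$$0<\liminf_{z\to0}\varphi(z)/|z|^l<\infty$$
*for a rational $l>2$. Then every neighborhood of $W^*$ contains a nonempty open set of initial weights whose trajectories stay near $W^*$, converge to a point of $M$, and satisfy*
$$E^{1/l}\asymp|z(W(t))|\asymp d(W(t),M)\asymp r(t).$$

***Step 6.*** *Proof of Theorem 1.* We use the following result [12, §6]. Along a nonconstant convergent trajectory of an analytic gradient flow, $E/r^l$ has a finite positive limit for some rational $l$. Together with Proposition 7, this proves (a).

For (b), let $\theta=1+1/(2\beta)$, so that $\theta=2$ or $\theta\ge3$. Take forms of order $\theta$ from Proposition 5, and apply Theorem 2. The unique optimal predictor is $A^*=\Phi(x^*)$.

By compactness, $|q(x)|\gtrsim d(x,x^*)^\theta$ on all of $\mathbb P^{n-1}$. Theorem 2(ii) then gives, for $A$ of rank $f$ near $A^*$,
$$\|A-A^*\|\lesssim(\mathcal L(A)-\tau)^{1/(2\theta)} .$$
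By Theorem 2(i), and because $\Phi$ is an embedding, the reverse bound holds along a sequence $\Phi(x)\to A^*$ with $x\ne x^*$.

By (5) in Appendix B.1, $A^*QA^{*T}=\lambda(NP(x^*))^TNP(x^*)$. Hence $A^*Q^{1/2}$ is nonresonant, and Proposition 6 applies at every $W^*\in M$.

Let $z$ consist of $y$ and of analytic coordinates for $A$ centered at $A^*$. Locally $M=\{z=0\}$, so $M$ is an analytic manifold. The function $\varphi=\mathcal L(A)-\tau+|y|^2$ satisfies the hypothesis of Proposition 8 with $l=2\theta$.

Propositions 7 and 8 now give the stated rates for $r$, $d(W,M)$ and $E$, since $1/(l-2)=\beta$ and $l\beta=1+2\beta$. Along these trajectories $|y|^2\le E=o(|z|^2)$, so also $\|A-A^*\|\asymp|z|$.

Part (c) follows by using the second system of Proposition 5. ∎

## 5 Conclusion

On shallow linear NNs, the agreement between *Dropout* and *Dropconnect* depends on exact whitening. Arbitrarily small correlations allow the objective of *Dropconnect* to encode any system of quadratic equations. This determines its possible asymptotic convergence rates and the complexity of minimizing it exactly. A hidden layer as wide as the input or the output restores global convergence and fast convergence of the predictor. Rates for the stochastic iterates near the degenerate minimizers constructed here remain open.

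# Appendix

We use the following case of the Schur–Horn theorem: every real symmetric matrix is orthogonally conjugate to one with constant diagonal.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

The contributions of the hidden nodes to the output are independent, with means $u_iw_i^T\mathcal X$. Hence $\mathcal I$ equals $\|\mathcal Y-W_2W_1\mathcal X\|^2$ plus the sum of their variances.

The expected squared norm of contribution $i$ is $p^{-1}|u_i|^2w_i^T\Sigma w_i$ for *Dropout*. For *Dropconnect* it is $p^{-1}|u_i|^2w_i^T(\Sigma+\lambda_1\operatorname{Diag}\Sigma)w_i$. Subtracting $|u_i|^2w_i^T\Sigma w_i$ gives (1). ∎

### A.2 Proof of Lemma 2

(a) With $a_i=|u_i||Q^{1/2}w_i|$, we have
$$\sum_i a_i^2\ge\tfrac1f\Bigl(\sum_i a_i\Bigr)^2\ge\tfrac1f\|AQ^{1/2}\|_*^2 .$$
An SVD gives a factorization $AQ^{1/2}=UV^T$ with $f$ columns and $U^TU=V^TV$. Multiplying both factors by an orthogonal matrix makes the diagonal of $U^TU$ constant, and then equality holds. The minimum of $\mathcal L$ is attained because $\mathcal L$ is coercive.

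(b) The objective is invariant under $(u_i,w_i)\mapsto(cu_i,w_i/c)$, so (2) conserves $|u_i|^2-|w_i|^2$. Since $\mathcal I$ decreases, $|u_i||w_i|$ stays bounded. The trajectory is therefore bounded. A bounded trajectory of an analytic gradient flow converges to a critical point [14]. ∎

## B Proofs of Steps 1–4

### B.1 Proof of Proposition 2 – Constructing the data

Let $H=(1+p)N^TN-pI$. Then
$$\lambda_1I+\lambda_2H=\lambda N^TN,\qquad \|H-I\|_2\le\delta/10 .$$
Choose $R$ with $e$ rows and $RR^T=2H-I$. Choose an invertible $T$ such that $D=THT^T$ is diagonal and $\|2D-I\|_2\le\delta/2$. Define
$$\mathcal X=\begin{pmatrix}T&TR\\T&-TR\end{pmatrix},\qquad \mathcal Y=\begin{pmatrix}I+\lambda N&0\end{pmatrix}. \tag{4}$$
The diagonal blocks of $\Sigma$ equal $2D$, and its off-diagonal blocks equal $2T(I-H)T^T$. Since $\|T\|_2^2\le\|D\|_2\|H^{-1}\|_2<1$, the data are $\delta$-white.

For $w=(w',w'')$, set $v=T^T(w'+w'')$ and $\tilde v=T^T(w'-w'')$. Then $w^T\mathcal X=(v^T,\tilde v^TR)$. The parallelogram law gives $w^T\operatorname{Diag}(\Sigma)w=v^THv+\tilde v^TH\tilde v$. Consequently
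$$w^TQw=\lambda|Nv|^2+\tilde v^T\tilde Q\tilde v,\qquad \tilde Q=\lambda_1RR^T+\lambda_2H\succ0. \tag{5}$$
Substitution in (1) yields (3).

For rational input, $T$ is obtained by symmetric Gaussian elimination followed by a rational rescaling of rows. Elimination also writes $2H-I=\sum_jc_j\xi_j\xi_j^T$, with rational vectors $\xi_j$ and positive rationals $c_j$. Each $c_j=a/b=ab/b^2$ is a sum of polynomially many rational squares, as one sees by expanding $ab$ in base four. This gives a rational $R$ in polynomial time. ∎

### B.2 Proof of Proposition 3 – Reduction to projectors

Let $P$ be the orthogonal projector onto an $f$-dimensional space that contains the columns of $V$. Then $\|I-UV^T\|^2=\|P-UV^T\|^2+e-f$. With $a_i=|u_i||Nv_i|$, expanding the square in $\mathcal I_N$ gives
$$\mathcal I_N-\tau=\|P-UV^T\|^2+2\lambda\sum_i(a_i-u_i^TNv_i)+\lambda\sum_i(a_i-1)^2. \tag{6}$$
All terms are nonnegative, so $\mathcal I_N\ge\tau$.

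*Proof of (i).* Abbreviate $\mathcal D=\mathcal D(P)$. Write $P=LL^T$ with $L^TL=I_f$, and let $K=\frac12L^T(N+N^T)L\succeq\frac12I$. We may choose $L$ so that every $K_{ii}$ equals $\operatorname{Tr}(NP)/f=1+O(\mathcal D)$.

We have $NL=NPL=L(L^TN^TL)+O(\mathcal D)$. Multiplying by $L^T$ shows that $L^TN^TL=K+O(\mathcal D)$. Thus $NL=LK+O(\mathcal D)$.

Take $U=LK^{1/2}$ and $V=LK^{-1/2}$. Then $UV^T=P$, $NV=U+O(\mathcal D)$ and $a_i=1+O(\mathcal D)$. Since $2(a_i-u_i^TNv_i)\le|u_i-Nv_i|^2$, the claim follows from (6).

*Proof of (ii).* Rescale each pair $(u_i,v_i)$ so that $|u_i|=|Nv_i|$, setting both to zero if one of them vanishes. This changes neither $UV^T$ nor $\mathcal I_N$. Now (6) gives
$$UV^T=P+O(\epsilon),\qquad U=NV+O(\epsilon),\qquad |u_i|^2=1+O(\epsilon).$$
Therefore $PN^T=U(NV)^T+O(\epsilon)=UU^T+O(\epsilon)$. The matrix $UU^T$ is symmetric with trace $f+O(\epsilon)$, so $\mathcal D(P)=O(\epsilon)$. ∎

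### B.3 Proof of Proposition 4 – Encoding the equations

*Eigenspaces.* Write $q_j(x)=x^TB_jx$ with $B_j$ symmetric. View $\mathbb R^e$ as the orthogonal sum of $k+2$ copies of $\mathbb R^n$, with inclusions $\iota_\alpha$ for $\alpha\in\{0,1,\dots,k,*\}$. Define
$$S_j=\iota_j\ \ (1\le j\le k),\qquad S_0=\iota_0+\sum_{j=1}^k\iota_jB_j,\qquad S_*=\iota_*+\sum_{j=1}^k\iota_j+\iota_0\Bigl(I-\sum_{j=1}^kB_j\Bigr).$$
The matrix $S$ with block columns $S_\alpha$ is invertible: in the order $1,\dots,k,0,*$ it is block triangular with identity diagonal blocks. For distinct $i,j\in\{1,\dots,k\}$,
$$S_i^TS_j=0,\qquad S_j^TS_0=B_j,\qquad S_j^TS_*=S_0^TS_*=I. \tag{7}$$

*Eigenvalues.* Let $\kappa_0=(n-1)(k+1)^2-1$, and $\kappa_j=(n-1)((k+1)^2+j)$ for $1\le j\le k$. These are increasing positive integers. Their sum $\kappa$ satisfies
$$\gcd(\kappa,n-1)=1,\qquad (k+2)\kappa_0-\kappa=(k+1)\bigl(\tfrac12(n-1)(k+2)-1\bigr)>0. \tag{8}$$
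Set $\nu_j=1+\eta\kappa_j$ for $0\le j\le k$, and $\nu_*=1-\eta\kappa/(n-1)$. Define $N$ by $NS_\alpha=\nu_\alpha S_\alpha$.

The matrix $N-I$ is $\eta$ times a fixed matrix, so we can choose a rational $\eta>0$ with $\|N-I\|_2\le\delta/50$. For rational input all of this takes polynomial time. Note that
$$(n-1)\nu_*+\nu_0+\dots+\nu_k=f. \tag{9}$$

*The embedding.* Let $P(x)$ be the orthogonal projector onto
$$S_*(x^\perp)\oplus S_0(\mathbb Rx)\oplus\dots\oplus S_k(\mathbb Rx).$$
The map $x\mapsto x^\perp\oplus\mathbb Rx\oplus\dots\oplus\mathbb Rx$ embeds $\mathbb P^{n-1}$ analytically in the Grassmannian, on which $S$ acts by an analytic diffeomorphism. Hence $x\mapsto P(x)$ is an analytic embedding.

*Proof of (i).* Let $P_\alpha(x)$ be the orthogonal projectors onto the summands above. Concatenate orthonormal bases of the summands into a matrix $L$. By (7), $L^TL=I+O(|q(x)|)$. Since $S$ is invertible, $(L^TL)^{-1}$ is bounded uniformly in $x$. Thus
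$$P(x)=L(L^TL)^{-1}L^T=\sum_\alpha P_\alpha(x)+O(|q(x)|). \tag{10}$$
The matrix $N\sum_\alpha P_\alpha(x)=\sum_\alpha\nu_\alpha P_\alpha(x)$ is symmetric, and has trace $f$ by (9). This proves (i).

*Proof of (ii).* The left side of (ii) is bounded, so we may assume that $\mathcal D=\mathcal D(P)$ is small.

Let $C=S^{-1}PS^{-T}$. The $(\alpha,\alpha')$ block of $S^{-1}(NP-PN^T)S^{-T}$ is $(\nu_\alpha-\nu_{\alpha'})C_{\alpha\alpha'}$. The off-diagonal blocks of $C$ are therefore $O(\mathcal D)$.

Set $P_\alpha=S_\alpha C_{\alpha\alpha}S_\alpha^T$. The identity $P^2=P$ reads $CS^TSC=C$. Taking blocks, we obtain
$$P=\sum_\alpha P_\alpha+O(\mathcal D),\qquad P_\alpha^2=P_\alpha+O(\mathcal D),\qquad P_\alpha P_{\alpha'}=O(\mathcal D)\quad(\alpha\ne\alpha'). \tag{11}$$
Rounding the eigenvalues of the symmetric matrix $P_\alpha$ to $0$ or $1$ changes it by $O(\mathcal D)$ and does not enlarge its range. We may thus assume in (11) that $P_\alpha$ is the orthogonal projector onto $S_\alpha E_\alpha$, for a subspace $E_\alpha\subseteq\mathbb R^n$ of dimension $d_\alpha$.

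The traces of $P$ and $NP$ show that $\sum d_\alpha$ and $\sum\nu_\alpha d_\alpha$ both equal $f+O(\mathcal D)$. These sums take finitely many values, so both equal $f$ when $\mathcal D$ is small. With $m=n-d_*$, this means
$$\sum_{j=0}^kd_j=k+m,\qquad \sum_{j=0}^k\kappa_jd_j=\frac{n-m}{n-1}\,\kappa. \tag{12}$$
By (7) and (11), unit vectors in $E_j$ and $E_*$ have inner product $O(\mathcal D)$. Hence $E_j\cap E_*=\{0\}$, and $d_j\le m$.

If $m=0$, this contradicts the first equation in (12). If $m\ge2$, the left side of the second equation is at least $(k+2)\kappa_0>\kappa$, which is again a contradiction. Therefore $m=1$, and every $d_j$ equals one.

Let $x$ be a unit normal of the hyperplane $E_*$. Each line $E_j$ is spanned by a vector $x+O(\mathcal D)$. Now $P_jP_0=O(\mathcal D)$ and (7) give $q_j(x)=O(\mathcal D)$ for $1\le j\le k$. Also $P_\alpha=P_\alpha(x)+O(\mathcal D)$, so (10) and (11) yield $P=P(x)+O(\mathcal D)$.

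*Proof of (iii).* If $q(x)=0$, the summands are mutually orthogonal. The nonzero singular values of $NP(x)$ are then $\nu_0,\dots,\nu_k$ and $n-1$ copies of $\nu_*$. Their mean is one.

Consider a subfamily consisting of $(\nu_j)_{j\in J}$ and $m$ copies of $\nu_*$. It has mean one only if $\sum_{j\in J}\kappa_j=m\kappa/(n-1)$. By (8), this forces $m\in\{0,n-1\}$. The subfamily is then empty or the whole family. ∎

### B.4 Proof of Proposition 5 – Prescribing the order

Write $\theta=2+b/a$ with integers $b\ge a\ge1$. In the variables $x_0,y_0,\dots,y_b$, with the convention that $y_j=0$ for $j>b$, take the forms
$$y_iy_j-y_0y_{i+j}\ \ (1\le i,j\le b),\qquad y_0^2-x_0y_a,\qquad y_0y_b .$$

*The zero is unique.* At a common zero with $y_0\ne0$, we would have $y_j=\xi^jy_0$ for $j\le b$, where $\xi=y_1/y_0$. The last form would give $\xi=0$, and the middle form would then give $y_0=0$. So $y_0=0$, and the forms with $i=j$ give $y=0$.

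*Upper bound.* Work in the chart $x_0=1$. Let $r=\max_j|y_j|\in(0,1]$, and let $\epsilon$ be the largest absolute value of the forms. On the curve $y_j=s^{a+j}$ with $0<s\le1$, we have $r=s^a$ and $\epsilon=s^{2a+b}=r^\theta$.

*Lower bound.* We show that $\epsilon\gtrsim r^\theta$. Since $\theta\ge3$, we may assume that $\epsilon\le cr^3$ for a small constant $c$. The forms with $i=j$ give $r^2\le|y_0|r+\epsilon$, so $|y_0|\ge r/2$. In particular $\xi=y_1/y_0$ satisfies $|\xi|\le2$. The forms with $i=1$ now give
$$y_j=\xi^jy_0+O(\epsilon/r)\qquad(j\le b).$$
The middle form yields $\xi^a=y_0+O(\epsilon/r^2)=y_0+O(cr)$, so $|\xi|^a\ge r/4$ when $c$ is small. The last form yields $|\xi|^by_0^2\lesssim\epsilon$. Hence $\epsilon\gtrsim r^{2+b/a}$.

*Order $2^k$.* In the variables $x_0,y_1,\dots,y_k$, take $y_j^2-x_0y_{j+1}$ for $j<k$, and $y_k^2$. Backward induction shows that $y=0$ at any zero. In the chart $x_0=1$, it also shows that $|y_j|\lesssim\epsilon^{1/2^{k+1-j}}$ for $\epsilon\le1$. The curve $y_j=s^{2^{j-1}}$ attains these bounds. ∎

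### B.5 Proof of Proposition 6 – Separating the factorization

Put $U=W_2$ and $V=Q^{1/2}W_1^T$, and let $a_i=|u_i||v_i|$.

*Coordinates.* For $A$ of rank $f$ near $A^*$, choose orthonormal bases $L_1,L_2$ of the column and row spaces of $AQ^{1/2}$ that depend analytically on $A$. Let $L_1^TAQ^{1/2}L_2=\Omega K_A$ be the polar decomposition, which is analytic on invertible matrices. In particular $\|AQ^{1/2}\|_*=\operatorname{Tr}K_A$ is analytic.

Set $U_A=L_1\Omega K_A^{1/2}$ and $V_A=L_2K_A^{1/2}$. The factorizations of $AQ^{1/2}$ are $(U,V)=(U_Ag,V_Ag^{-T})$ with $g\in\mathrm{GL}(f)$. Thus $(A,g)$ are analytic coordinates near $W^*$.

*The excess.* Let $D$ be the positive diagonal matrix with $D_{ii}^2=|u_i|/|v_i|$. Write $gD^{-1}=\exp(X)\,\Theta$, with $X$ symmetric and $\Theta$ orthogonal. The $i$th columns of $UD^{-1}=U_A\exp(X)\Theta$ and of $VD=V_A\exp(-X)\Theta$ both have squared norm $a_i$. Therefore
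$$a_i=(\Theta^TK_A\Theta)_{ii}+O(\|X\|),\qquad \sum_ia_i=\operatorname{Tr}(K_A\cosh2X).$$
Let $\chi(A,\Theta)\in\mathbf 1^\perp$ be the diagonal of $\Theta^TK_A\Theta$ minus its mean, and let $\bar a$ be the mean of the $a_i$. The function $\mathcal E=\mathcal I-\mathcal L(A)$ vanishes at $W^*$, and near $W^*$,
$$\mathcal E=\sum_i(a_i-\bar a)^2+\frac{(\operatorname{Tr}(K_A\cosh2X))^2-(\operatorname{Tr}K_A)^2}{f}\asymp|\chi(A,\Theta)|^2+\|X\|^2. \tag{13}$$
Its zero set is locally $\mathcal Z=\{(A,\Theta D):\chi(A,\Theta)=0\}$, where $\Theta$ is orthogonal and $D$ is any positive diagonal matrix.

*Regularity.* We claim that $\partial_\Theta\chi$ maps onto $\mathbf 1^\perp$ at $W^*$. This criterion is familiar from frame theory [9], and the same map appears in [23].

Let $K'=\Theta^TK_{A^*}\Theta$ at $W^*$; it has constant diagonal. A rotation in the coordinate plane $(i,j)$ changes $\chi$ at rate $\pm2K'_{ij}(\mathbf e_i-\mathbf e_j)$. These vectors span $\mathbf 1^\perp$ unless, after a permutation, $K'$ splits into two diagonal blocks. The eigenvalues of such a block would have the same mean as those of $K'$, which nonresonance excludes.

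By the implicit function theorem, $\mathcal Z$ is an analytic submanifold near $W^*$, and $A$ restricts to a submersion on it. The same theorem and (13) give $\mathcal E\gtrsim d(\cdot,\mathcal Z)^2$.

Write $\mathcal Z=\{y'=0\}$, where $y'$ is part of an analytic coordinate system. Then $(A,y')$ is a submersion at $W^*$. Since $\mathcal E$ and its gradient vanish on $\mathcal Z$, Taylor's formula gives $\mathcal E=y'^T\mathcal H(W)y'$ with $\mathcal H$ analytic and symmetric. The quadratic lower bound makes $\mathcal H$ positive definite near $W^*$. Take $y=\mathcal H^{1/2}y'$. ∎

## C Proofs of Step 5

### C.1 An approximate Euler identity

The following is a variant of estimates in [12].

**Lemma 3.** *Let $\varphi$ be analytic near $0$, let $l>0$ be rational, and let $0<c<C$. There is a $\gamma\in(0,1)$ such that, for small $z$ in $\Omega=\{z\ne0:c|z|^l\le\varphi(z)\le C|z|^l\}$,*
$$\varphi(z)\lesssim|z||\nabla\varphi(z)|,\qquad |\langle z,\nabla\varphi(z)\rangle-l\varphi(z)|\lesssim|z|^{1+\gamma}|\nabla\varphi(z)|.$$

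*Proof.* We use three standard facts about globally subanalytic sets [7]. Such subsets of $\mathbb R$ are finite unions of points and intervals. Such families of nonempty sets admit subanalytic selections. Bounded subanalytic functions of one variable have convergent Puiseux expansions.

We may assume that $0\in\overline\Omega$. Then $\Omega\cap\{|z|=s\}$ is nonempty and compact for all small $s>0$. Select a subanalytic curve $z(s)$ that maximizes on this set the continuous function
$$\varpi(z)=\frac{|\langle z,\nabla\varphi\rangle-l\varphi|}{|z||\nabla\varphi|+\varphi}.$$
The Puiseux series of $z(s)$ and $\varphi(z(s))$ have leading exponents $1$ and $l$. For some $\gamma\in(0,1)$, therefore,
$$sz'(s)=z(s)+O(s^{1+\gamma}),\qquad s\tfrac{d}{ds}\varphi(z(s))=l\varphi(z(s))\,(1+O(s^\gamma)).$$
The chain rule gives $\varpi(z(s))=O(s^\gamma)$, so $\varpi=O(|z|^\gamma)$ on $\Omega$. In particular $l\varphi\le|z||\nabla\varphi|+o(1)(|z||\nabla\varphi|+\varphi)$. This proves the first inequality, and then the second. ∎

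### C.2 Proof of Proposition 7

*The rate.* Since $W_\infty$ is critical, $E\lesssim r^2$, and so $l\ge2$. Lemma 3 gives $\|\nabla\mathcal I\|\gtrsim E/r\asymp E^{1-1/l}$ along the trajectory. Thus $-\dot E\gtrsim E^{2-2/l}$. Integration gives exponential decay if $l=2$, and $r\lesssim t^{-1/(l-2)}$ if $l>2$.

For the lower bound, fix $K>1$ so large that $E(t')=KE(t)$ implies $r(t')\ge2r(t)$ at large times. For large $t$, choose such a $t'<t$. By the Cauchy–Schwarz inequality,
$$r(t)\le\|W(t')-W(t)\|\le\sqrt{(t-t')E(t')}\lesssim\sqrt{t\,r(t)^l}.$$
Hence $r^{l-2}\gtrsim1/t$.

*The gaps.* Suppose that $W_\infty$ is a local minimizer and that $2<l<6$. We show that $l=4$.

By the analytic splitting lemma, there are coordinates $(x,y)$ centered at $W_\infty$ in which $\mathcal I-\mathcal I(W_\infty)=\psi(x)+|y|^2$, where $\psi\ge0$ has zero Hessian at the origin. Nonnegativity removes the cubic term. So $\psi=\psi_4+\psi_5+O(|x|^6)$, where $\psi_j$ is homogeneous of degree $j$ and $\psi_4\ge0$.

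For $C$ large, $\psi_4(v)+s\psi_5(v)+Cs^2\ge0$ for all unit $v$ and all real $s$. The discriminant gives
$$\psi_5(x)^2\le4C\,\psi_4(x)|x|^6. \tag{14}$$

We have $\int_t^{2t}\|\nabla\mathcal I\|^2\le E(t)$ and $r\asymp t^{-1/(l-2)}$. Hence $\|\nabla\mathcal I\|\lesssim r^{l-1}$ along a sequence of times tending to infinity. At these times $|y|\lesssim r^{l-1}$, and therefore
$$|x|\asymp r,\qquad \psi(x)\asymp|x|^l,\qquad |\nabla\psi(x)|\lesssim|x|^{l-1}.$$
Lemma 3 now gives $\langle x,\nabla\psi\rangle/\psi\to l$.

On the other hand, $|x|^6=o(\psi)$ because $l<6$. By (14), $|\psi_5|=o(\psi_4+\psi)$. It follows that $\psi_4/\psi\to1$ and $\psi_5/\psi\to0$. Since $\langle x,\nabla\psi\rangle=4\psi_4+5\psi_5+O(|x|^6)$, we conclude that $l=4$. ∎

### C.3 Proof of Proposition 8

Let $G=Dz\,(Dz)^T$, which is smooth and positive definite near $W^*$. Along (2),
$$\dot z=-G\nabla\varphi,\qquad \sigma^2\triangleq\|\dot W\|^2=\nabla\varphi^TG\nabla\varphi=-\dot\varphi .$$
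Let $\rho=(z^TG^{-1}z)^{1/2}\asymp|z|$ and $F=\varphi/\rho^l$. By hypothesis, $F$ is bounded below by a positive constant near $W^*$. Also, for some $F_0$, the open set $\{z\ne0,\ F<F_0\}$ has $W^*$ in its closure.

Fix a ball around $W^*$ so small that Lemma 3 applies at all of its points with $z\neq0$ and $F\le2F_0$. Start in the open set above, within distance $\epsilon$ of $W^*$. Consider the trajectory until it leaves the ball or $F$ reaches $2F_0$. It cannot reach $\{z=0\}$ in finite time, because that set consists of equilibria. The constants below do not depend on $\epsilon$.

*The trajectory is short.* We have $\varphi\asymp\rho^l$, so Lemma 3 gives $\sigma\gtrsim\varphi^{1-1/l}$. Hence
$$\sigma=-\dot\varphi/\sigma\lesssim-\tfrac{d}{dt}\varphi^{1/l}. \tag{15}$$
The distance traveled is therefore $O(\epsilon)$.

*The ratio $F$ barely increases.* Since $\dot G=O(\sigma)$, we have
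$$\tfrac{d}{dt}\rho^2=-2\langle z,\nabla\varphi\rangle+O(\rho^2\sigma).$$
By the Cauchy–Schwarz inequality, $\langle z,\nabla\varphi\rangle\le\rho\sigma$. Thus
$$\frac{d}{dt}\log F\le-\frac{\sigma^2}{\varphi}+\frac{l\sigma}{\rho}+O(\sigma)=\frac{\sigma}{\rho\varphi}\,(l\varphi-\rho\sigma)+O(\sigma).$$
Lemma 3 gives $l\varphi\le\rho\sigma(1+C\rho^\gamma)$, and hence $l\varphi-\rho\sigma\le Cl\varphi\rho^\gamma$. Together with (15), this yields
$$\frac{d}{dt}\log F\le C'\sigma\rho^{\gamma-1}\le-C''\frac{d}{dt}\varphi^{\gamma/l}.$$
So $\log F$ increases by at most $O(\epsilon^\gamma)$.

*Conclusion.* For small $\epsilon$, neither stopping condition is ever met. Then $-\dot\varphi\gtrsim\varphi^{2-2/l}$ for all $t$, so $\varphi\to0$ and $z(W_\infty)=0$. By (15),
$$r\lesssim\varphi^{1/l}\asymp|z|\lesssim r.$$
Finally, $d(W,M)\asymp|z|$, because $z$ is a submersion and $M=\{z=0\}$ near $W^*$. ∎

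## D Proofs of Theorem 3 and Proposition 1

### D.1 Proof of Theorem 3(a)

For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to linearly unstable fixed points form a null set [13]. Apply this to the time-one map of (2). By Lemma 2(b), it suffices to show that every critical point with positive semidefinite Hessian lies in $M$.

With $U=W_2$ and $V=Q^{1/2}W_1^T$, we have
$$\mathcal I=\ell(UV^T)+\sum_i|u_i|^2|v_i|^2$$
for a convex quadratic $\ell$. If $f=1$, we use $V=(\Sigma+Q)^{1/2}W_1^T$ instead, and obtain the same form with $\ell$ affine.

The set of critical points with positive semidefinite Hessian is closed. It is also invariant under the rescalings $(u_i,v_i)\mapsto(cu_i,v_i/c)$, which preserve $\mathcal I$. We may therefore assume that $|u_i|^2=|v_i|^2=a_i$. With $R=-\frac12\nabla\ell(UV^T)$, criticality reads
$$Rv_i=a_iu_i,\qquad R^Tu_i=a_iv_i. \tag{16}$$

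*All $a_i$ are equal.* If $a_i\ne a_j$, then $u_i\perp u_j$ and $v_i\perp v_j$ by (16). As in [17], rotate columns $i,j$ of both factors by an angle $s$. This preserves $UV^T$ and changes $\mathcal I$ by $-2(a_i-a_j)^2\sin^2s\cos^2s$, which contradicts the Hessian condition. Call the common value $a$.

*We have $\|R\|_2\le a$.* Otherwise the top singular vectors $x,y$ of $R$ are orthogonal to all $u_i$ and all $v_i$, respectively.

If $f\ge\min(e,h)$, then $U$ or $V$ has a nontrivial kernel. The two kernels coincide, by (16) if $a>0$ and trivially if $a=0$. Let $\xi$ be a unit vector in them. If instead $f=1$, let $\xi=1$.

In both cases, moving to $(U+sx\xi^T,V+sy\xi^T)$ changes $\mathcal I$ by $-2s^2(\|R\|_2-a)+O(s^4)$. This is again a contradiction.

*The point is optimal.* Take any $U',V'$, and set $a_i'=|u_i'||v_i'|$. By convexity, and since $\langle R,UV^T\rangle=fa^2$,
$$\ell(U'V'^T)+\sum_ia_i'^2\ge\ell(UV^T)+2fa^2+\sum_i(a_i'^2-2aa_i')\ge\ell(UV^T)+fa^2.$$
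The right side is the value of $\mathcal I$ at the critical point. ∎

### D.2 Proof of Theorem 3(b)

*The data.* Choose $c_\pm>0$ with $c_\pm^2=(1\pm\delta)/2$. For $\zeta>0$, let
$$\mathcal X_\zeta=\begin{pmatrix}c_+&c_-\\c_+&-c_-\end{pmatrix}\oplus I_{f-2}\oplus\zeta I_{h-f}.$$
These inputs are $\delta$-white when $\zeta=1$. We have $\mathcal X_\zeta^{-1}Q\mathcal X_\zeta^{-T}=\Gamma^2$, where $\Gamma=\operatorname{Diag}(\gamma_i)\succ0$ does not depend on $\zeta$. Specifically, $\gamma_1^2=\lambda_1+\lambda_2/(1+\delta)$, $\gamma_2^2=\lambda_1+\lambda_2/(1-\delta)$, and $\gamma_i=\gamma\triangleq\sqrt\lambda$ for $i>2$. In particular $\gamma_1\ne\gamma$.

As a function of $B=A\mathcal X_\zeta$,
$$\mathcal L=\|\mathcal Y-B\|^2+\tfrac1f\|B\Gamma\|_*^2 .$$
Let $B^\circ$ be the $e\times h$ diagonal matrix whose nonzero entries are $b_1=1$ and $b_2=\dots=b_f=b>0$. Set $\alpha=\frac1f\sum_{i\le f}b_i\gamma_i$. Let $\mathcal Y$ be diagonal, with nonzero entries
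$$\mathcal Y_{ii}=b_i+\alpha\gamma_i\quad(i\le f),\qquad \mathcal Y_{f+1,f+1}=\alpha\gamma+\rho .$$
We choose first $\rho$ and then $b$.

*The matrix $B^\circ$ is not optimal.* Remove its first diagonal entry, and place $s>0$ in position $(f+1,f+1)$. This changes $\mathcal L$ by
$$1+s^2-2s\rho+(s\gamma-\gamma_1)^2/f .$$
For $\rho=\rho^*\triangleq(\gamma^2+\gamma_1^2)/(2\gamma\gamma_1)$, this expression vanishes at $s=\gamma_1/\gamma$ and has nonzero derivative there. It is therefore negative for some $s>0$ and some $\rho\in(0,\rho^*)$. Fix such a $\rho$, which does not depend on $b$.

*The matrix $B^\circ$ is a strict local minimizer.* Parametrize the nearby matrices of rank $f$ as
$$B=\begin{pmatrix}I\\X\end{pmatrix}B_0\begin{pmatrix}I&Z^T\end{pmatrix},$$
and let $x_i,z_i$ be the columns of $X,Z$. The function $\mathcal L$ is smooth in $(B_0,X,Z)$ and invariant under $(X,Z)\mapsto(-X,-Z)$. For $X=0$ and $Z=0$, it is strongly convex in $B_0$ and stationary at $\operatorname{Diag}(b_i)$. It remains to examine the quadratic term in $(X,Z)$.

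Let $\Gamma_0=\operatorname{Diag}(\gamma_1,\dots,\gamma_f)$. The nonzero singular values of $B\Gamma$ are those of
$$(I+X^TX)^{1/2}B_0\Gamma_0\,(I+\gamma^2\Gamma_0^{-1}Z^TZ\Gamma_0^{-1})^{1/2}.$$
The derivative of the nuclear norm at a positive diagonal matrix is the trace. The quadratic term is therefore
$$\sum_{i\le f}b_i\Bigl[(b_i+\alpha\gamma_i)|x_i|^2+(b_i+\alpha\gamma^2/\gamma_i)|z_i|^2-2(\alpha\gamma+\rho)X_{1i}Z_{1i}\Bigr].$$
It is positive definite if, for every $i\le f$,
$$(\alpha\gamma+\rho)^2<(b_i+\alpha\gamma_i)(b_i+\alpha\gamma^2/\gamma_i).$$
For $i\ge2$, the right side is at least $(\alpha\gamma+b)^2$, so $b>\rho$ suffices. For $i=1$, the condition reads $\rho^2-1<2\alpha\gamma(\rho^*-\rho)$. This holds for large $b$, because $f\ge2$ implies that $\alpha\to\infty$ with $b$.

By Lemma 2(a), an optimal factorization of $B^\circ\mathcal X_\zeta^{-1}$ is then a local minimizer of $\mathcal I$ outside $M$.

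*The flow is trapped.* Choose $r,c>0$ such that, among matrices of rank at most $f$, we have $\mathcal L(B)\ge\mathcal L(B^\circ)$ when $\|B-B^\circ\|\le r$, and $\mathcal L(B)\ge\mathcal L(B^\circ)+c$ when $\|B-B^\circ\|=r$. Suppose that at some time a trajectory satisfies
$$\|W_2W_1\mathcal X_\zeta-B^\circ\|<r,\qquad \mathcal I(W)<\mathcal L(B^\circ)+c. \tag{17}$$
Since $\mathcal L\le\mathcal I$ and $\mathcal I$ decreases, it satisfies (17) forever. Hence $\mathcal I(W_\infty)\ge\mathcal L(B^\circ)>\min\mathcal I$.

The objective (1) is a polynomial in $(W,\zeta)$. At $\zeta=0$ it ignores the last $h-f$ columns of $W_1$, and is the objective of an NN with $f$ inputs. The predictors of that NN correspond to the matrices $B$ whose last $h-f$ columns vanish. On this linear space $\mathcal L$ is strongly convex, so $B^\circ$ is its unique minimizer.

By part (a), for almost every $W(0)$, the trajectory with $\zeta=0$ satisfies (17) at some finite time. By continuous dependence on parameters, so does the trajectory from $W(0)$ for every sufficiently small $\zeta>0$. Dominated convergence gives $\Pr[W_\infty\in M]\to0$ as $\zeta\downarrow0$. ∎

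### D.3 Proof of Proposition 1

Proposition 7 and the result of [12] quoted in Step 6 use only analyticity. They give $E(t)=o(1/t)$ for both algorithms. It therefore suffices to show that $d(A,\mathcal A^*)\lesssim\epsilon$ whenever $\operatorname{rk}A\le f$ and $\mathcal L(A)-\min\mathcal I=\epsilon^2$ is small.

If $f\ge\min(e,h)$, the rank constraint is vacuous, and the claim follows from the strong convexity of $\mathcal L$.

In the other cases, substitute $B=A\Sigma^{1/2}$, or $B=A(\Sigma+Q)^{1/2}$ if $f=1$. Up to an additive constant, $\mathcal L$ becomes $\|Y-B\|^2+c\|B\|_*^2$ for some matrix $Y$ and some $c\ge0$. Let $\sigma$ and $s$ be the ordered singular values of $Y$ and $B$. This function equals
$$|\sigma-s|^2+c\Bigl(\sum_is_i\Bigr)^2+2\Delta(B),\qquad \Delta(B)=\langle\sigma,s\rangle-\langle Y,B\rangle .$$
By von Neumann's trace inequality $\Delta\ge0$, and the value zero is attained for every $s$.

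The first two terms are strongly convex on the convex cone of admissible $s$. Let $s^*$ be their minimizer. Then $|s-s^*|\le\epsilon$ and $2\Delta(B)\le\epsilon^2$.

Write $B=\sum_is_ix_iy_i^T$, and let $B'=\sum_is_i^*x_iy_i^T$, so that $\|B-B'\|\le\epsilon$. Summation by parts gives
$$\Delta(B)=\sum_j(s_j-s_{j+1})\,\Delta\Bigl(\sum_{i\le j}x_iy_i^T\Bigr),$$
and likewise for $B'$. For small $\epsilon$, we have $s_j^*-s_{j+1}^*\le2(s_j-s_{j+1})$ for all $j$. Hence $\Delta(B')\le\epsilon^2$.

On the compact manifold of matrices with singular values $s^*$, every linear function is Morse–Bott: its critical set is a union of submanifolds, with nondegenerate Hessian in the normal directions. This is [8, §1], applied to the group $\mathrm O(e,h)$. So $\Delta$ grows quadratically away from its zero set on this manifold. That zero set consists of the optimal matrices, and therefore $d(A,\mathcal A^*)\lesssim\epsilon$. ∎
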